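# The approximability of sum-requirement and $p$-source routing trees on general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph with nonnegative edge lengths and vertex weights $r$, the sum-requirement communication spanning tree (SROCT) problem asks for a spanning tree $T$ minimizing $\sum_{u,v}(r(u)+r(v))d_T(u,v)$. It has a polynomial time approximation scheme (PTAS) on metric graphs, but on general graphs the best known ratio has been 2. For every fixed $\epsilon>0$, we show that on general graphs the ratio $8/7-\epsilon$ is NP-hard to achieve, while the ratio $25/19+\epsilon$ is achievable in polynomial time ($25/19<1.32$). We also determine, assuming P $\ne$ NP, when two families of problems have a PTAS on general graphs. For fixed $p$, the $p$-source minimum routing cost spanning tree problem has one exactly when $p\le2$. If requirements are given by a fixed symmetric nonnegative rational matrix on vertex types, there is one exactly when the matrix has rank at most one.

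*Keywords:* Approximation algorithms; Inapproximability; Network design; Spanning trees

## 1. Introduction

In Hu's *optimum communication spanning tree* (OCT) problem [5], the input is a graph $G=(V,E,w)$ with nonnegative edge lengths and a requirement $\lambda(u,v)\ge0$ for each pair of vertices. We seek a spanning tree $T$ minimizing $\sum_{u,v}\lambda(u,v)d_T(u,v)$. With unrestricted requirements, the problem is APX-hard [8], and the spanning tree embedding of [2] approximates it within $O(\log n)$. Much better ratios are known for structured requirements.

- $\lambda(u,v)=1$. This *minimum routing cost spanning tree* (MRCT) problem has a PTAS [14].
- $\lambda(u,v)=r(u)r(v)$. This *product-requirement* (PROCT) problem also has a PTAS [12].
- $\lambda(u,v)=r(u)+r(v)$. For this *sum-requirement* (SROCT) problem, Wu, Chao and Tang gave a 2-approximation [11]. Ravelo and Ferreira gave a PTAS for metric graphs [6], and extended it to weighted sources and destinations [7].
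- The SROCT problem with $p$ weights equal to one and the rest zero is the *$p$-MRCT* problem. Wu gave a PTAS for $p=2$ [9]. When one of the two sources has weight $\alpha$, the problem is called 2-MRCT($\alpha$), and his scheme covers metric graphs only.

Wu [10] proved that the $p$-MRCT problem is NP-hard for each fixed $p\ge2$, by way of 2-MRCT($\alpha$). He closed by asking about general graphs and about approximation schemes for $p$-source problems. In his table of structured requirements, the SROCT problem is the only one without a PTAS. To our knowledge, on general graphs it has remained open both whether a PTAS exists and whether the ratio 2 can be improved.

In this paper we answer both questions. Let $\epsilon>0$ be fixed.

- The SROCT problem is NP-hard to approximate within $8/7-\epsilon$, even with unit edge lengths and vertex weights in $\{0,1\}$ (Theorem 3).
- Unless P = NP, there is no PTAS for the $p$-MRCT problem for any fixed $p\ge3$, nor for 2-MRCT($\alpha$) for any fixed integer $\alpha\ge2$ (Theorem 4).
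- Among requirements given by a fixed matrix on vertex types, only products admit a PTAS, unless P = NP (Theorem 5).
- The SROCT problem can be approximated within $25/19+\epsilon$ in polynomial time, even if the destinations also carry weights (Theorem 11).

All of these concern general graphs. We do not close the gap between $8/7$ and $25/19$.

**Table 1.** Approximation ratios. The lower bounds assume P $\neq$ NP.

| Problem | Metric graphs | General graphs, earlier | General graphs, this paper |
|---|---|---|---|
| MRCT, PROCT | PTAS | PTAS [12,14] | |
| 2-MRCT | PTAS | PTAS [9] | |
| 2-MRCT($\alpha$), integer $\alpha\ge2$ | PTAS [9] | 2 [11] | 1.32; no PTAS |
| $p$-MRCT, fixed $p\ge3$ | PTAS [6] | 2 [11] | 1.32; no PTAS |
| SROCT | PTAS [6] | 2 [11] | 1.32; no ratio below $8/7$ |

The schemes for MRCT and PROCT work in the metric closure of $G$, and then convert the result into a spanning tree of $G$ at no cost. This conversion fails when sources and destinations are weighted differently. A light source prefers a route toward the heavy destinations, a light destination prefers a route toward the heavy sources, and a tree cannot keep two such routes if they cross. Our lower bounds come from the difficulty of avoiding crossings. Our upper bound limits what crossings can cost.

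Several ingredients have precedents. The layered graph of Section 3.4 is adapted from [10]. Set splitting was used to prove the hardness of partitioning a graph into two connected parts in [4]. Guessing a few vertices on the heavily loaded part of an optimal tree goes back to [13,14]. Shortening a chosen path before growing a shortest path tree is a device from low-stretch spanning trees [1].

Section 2 fixes notation. Section 3 proves the lower bounds, Section 4 presents the algorithm, and Section 5 contains concluding remarks.

## 2. Preliminaries

Graphs are connected and undirected, and all input numbers are rational. The *metric closure* $\bar G$ is the complete graph on $V$ with lengths $d_G$. We write $w_e$ for the length of an edge $e$ in the graph under discussion.

**Definition 1.** An instance of the *source–destination problem* consists of a graph $G$ and probability vectors $\mu,\nu$ on $V$. The cost of a spanning tree $T$ is
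$$c(T)=\sum_{u,v}\mu(u)\nu(v)d_T(u,v),$$
and $\mathrm{opt}(G)$ is the minimum cost.

Up to scaling, the SROCT problem is the case in which $\nu$ is uniform. In the $p$-MRCT problem, $\mu$ is in addition uniform on the $p$ sources.

**Definition 2.** For an edge $e$ of a rooted tree, $a_e$ and $b_e$ denote the $\mu$-mass and the $\nu$-mass below $e$. We put $m_e=a_e+b_e$ and $\sigma_e=|a_e-b_e|$.

Counting the pairs that each edge separates gives
$$c(T)=\sum_{e\in T}w_e\ell_e,\qquad \ell_e=a_e+b_e-2a_eb_e=\frac{m_e(2-m_e)+\sigma_e^2}{2}.\tag{1}$$

For a probability vector $\pi$, let $M_\pi(x)=\sum_v\pi(v)d_G(x,v)$. A shortest path tree rooted at $x$ costs at most $M_\mu(x)+M_\nu(x)$.

**Definition 3.** Let $Q_T(\pi)=\frac12\sum_{u,v}\pi(u)\pi(v)d_T(u,v)$, and let $W(\pi)$ be its minimum over the spanning trees of $G$.

If $t_e$ is the $\pi$-mass below $e$, then $Q_T(\pi)=\sum_e w_et_e(1-t_e)$. Also, for $0\le\eta\le1$,
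$$Q_T((1-\eta)\mu+\eta\nu)=(1-\eta)^2Q_T(\mu)+\eta(1-\eta)c(T)+\eta^2Q_T(\nu).\tag{2}$$

We use two published results.

**Fact A** (Wu, Chao and Tang [12]). *For each fixed $\epsilon>0$, a spanning tree $T$ of $G$ with $Q_T(\pi)\le(1+\epsilon)W(\pi)$ can be found in polynomial time.*

A set is *split* by a two-colouring if it contains both colours.

**Fact B** (Håstad [3]). *It is NP-hard to distinguish families of four-element sets that can all be split by one colouring from families in which every colouring splits at most $9/10$ of the sets. It is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment satisfies at most $9/10$ of the clauses.*

In each case we call the first kind of input a *yes-instance* and the second a *no-instance*.

## 3. The inapproximability

### 3.1. From masses to sources

The following lemma lets us write the reductions with arbitrary masses.

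**Lemma 1.** *Fix $\epsilon>0$. Suppose that the lengths of $G$ are integers, that $p\mu$ and $K\nu$ are integer vectors, and that the lengths and the integers $p,K$ are polynomially bounded. In polynomial time one can construct a number $Z$ and a $p$-MRCT instance with unit lengths whose optimum, divided by $Z$, lies in $[\mathrm{opt}(G),\mathrm{opt}(G)+\epsilon]$.*

**Proof.** Let $n=|V|$ and $B=\lceil(n+2)/\epsilon\rceil$. Replace each edge $e$ by a path of $Bw_e+1$ unit edges. Attach $p\mu(v)$ leaves to each $v\in V$; these are the sources. Let $n'$ be the number of vertices so far, put $R=n'^2$, and attach $RK\nu(v)$ further leaves to each $v\in V$.

In a spanning tree of the new graph, the replacement paths that are wholly present form a spanning tree $T$ of $G$. Every $T$ arises in this way. A source at $u$ and a further leaf at $v$ are at distance between $Bd_T(u,v)$ and $Bd_T(u,v)+n+1$. The other $n'$ destinations contribute at most $pn'^2$ in total. With $Z=pBRK$, the routing cost divided by $Z$ therefore lies between $c(T)$ and $c(T)+(n+2)/B$. □

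### 3.2. A gadget for crossing routes

Let $\mathcal C$ be a family of $h$ four-element subsets of a set $U$. To *expand* an ordered pair $(x,y)$ of vertices, do the following.

- Add a new copy of $U$, and join each of its vertices to both $x$ and $y$.
- For each $C\in\mathcal C$, add a new *child pair* $(x_C,y_C)$, and join both of its vertices to the four elements of $C$ in this copy.

Start with a *root pair* $(x_0,y_0)$. Expand it, then expand its children, and continue for $k\ge1$ rounds. The resulting graph $H_k$ has $h^k$ unexpanded pairs, called *leaf pairs*. Its size is polynomial for fixed $k$.

A red–blue colouring of $H_k$ is *rooted* if each vertex is joined to $x_0$ or $y_0$ by a monochromatic path.

**Lemma 2.** *For a yes-instance, $H_k$ has a rooted colouring in which every pair $(x,y)$ has $x$ red and $y$ blue. For a no-instance, every rooted colouring makes at most a $(9/10)^k$ fraction of the leaf pairs bichromatic.*

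**Proof.** For a yes-instance, give each copy of $U$ a colouring that splits all sets, and colour the pairs as stated. Each element is adjacent to the vertex of its own colour in the expanded pair. Each $x_C$ has a red neighbour in $C$, and each $y_C$ has a blue one. Induction on depth shows that the colouring is rooted.

Now take any rooted colouring for a no-instance. The vertices created below a pair can reach the root pair only through that pair. Hence, if a pair is monochromatic, everything below it has the same colour.

Suppose that a child pair $(x_C,y_C)$ is bichromatic. A monochromatic path from $x_C$ to the root pair avoids $y_C$, so it passes from $x_C$ directly to an element of $C$. The same holds for $y_C$. Thus $C$ is split in the corresponding copy of $U$.

A bichromatic pair therefore has at most $9h/10$ bichromatic children, and a monochromatic pair has none. The bound follows. □

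### 3.3. Sum requirements

For constants $k$ and $N$, construct $G$ as follows.

- Take two vertices $s_1,s_2$, joined by an edge of length 2.
- Take $N$ disjoint copies of $H_k$, with all their edges of length zero.
- In each copy, join $x_0$ to $s_1$ and $y_0$ to $s_2$ by edges of length 1.

Let $\mu$ have mass $3/4$ at $s_1$, and mass $1/4$ spread evenly over the second vertices $y$ of all leaf pairs. Let $\nu$ have mass $3/4$ at $s_2$, and mass $1/4$ spread evenly over their first vertices $x$. Put $\zeta=(9/10)^k$.

**Proposition 1.** *For a yes-instance, $G$ has a spanning tree that contains $(s_1,s_2)$ and in which every leaf pair $(x,y)$ has $d_T(x,s_1)=d_T(y,s_2)=1$. Its cost is $7/4$.*

**Proof.** Colour each copy as in Lemma 2. Take spanning trees of its red part and its blue part, and attach them to $s_1$ and $s_2$, respectively. Add the edge $(s_1,s_2)$. The cost is
$$\tfrac9{16}\cdot2+\tfrac3{16}\cdot1+\tfrac3{16}\cdot1+\tfrac1{16}\cdot4=\tfrac74.\qquad□$$

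In any spanning tree $T$, the path $P$ from $s_1$ to $s_2$ has length 2 and passes through at most one copy. Call that copy *special*. The tree path from a vertex of another copy to $P$ has length 1 and ends at $s_1$ or $s_2$. Colour the vertex red in the first case and blue in the second. This gives a rooted colouring of each non-special copy. By Lemma 2, we obtain the following.

(∗) *For a no-instance, at least a $1-\zeta-1/N$ fraction of all leaf pairs lie in non-special copies and are monochromatic.*

**Proposition 2.** *For a no-instance, every spanning tree has cost at least $2-\zeta-1/N$.*

**Proof.** The masses at $s_1$ and $s_2$ contribute $\frac9{16}\cdot2$.

For a leaf pair $(x,y)$, the sum $d_T(s_1,x)+d_T(s_2,y)$ is at least 2. It equals 4 for the pairs in (∗). Thus the traffic between $\{s_1,s_2\}$ and the leaf pairs contributes at least $\frac3{16}(4-2\zeta-2/N)$.

Vertices in different copies are at distance at least 2. Thus the traffic among leaf pairs contributes at least $\frac1{16}\cdot2(1-1/N)$. The three terms add up to $2-\frac38\zeta-\frac1{2N}$. □

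**Theorem 3.** *For each $\epsilon>0$, it is NP-hard to approximate the SROCT problem within $8/7-\epsilon$, even with unit edge lengths and vertex weights in $\{0,1\}$.*

**Proof.** Choose $k$ and $N$ to be large constants. Apply Fact B, Propositions 1 and 2, and Lemma 1 with $p=K=4Nh^k$ and a sufficiently small additive error. □

### 3.4. A fixed number of sources

The number of sources in Theorem 3 grows with the input. For fixed $p\ge3$, we instead make the path between the sources obstruct the routes of the destinations.

Take a 3-CNF formula with variables $u_1,\dots,u_n$ and $h$ clauses. The graph has vertices $s_1,s_2,z$, one vertex for each literal, and one for each clause. Call $\{u_i,\bar u_i\}$ the $i$th *layer*. The edges are as follows.

- Edges of length 2 join $z$ to $s_1$ and to both vertices of the first layer.
- Edges of length 0 join each vertex of a layer to both vertices of the next layer, and both vertices of the last layer to $s_2$.
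- Edges of length 1 join $s_1$ to every literal, and each clause to its literals.

Let $\mu(s_1)=1-1/p$ and $\mu(s_2)=1/p$. Put $\theta=1/(5p)$. Let $\nu$ have mass $1-\theta$ at $z$ and mass $\theta/h$ at each clause. Then $c(T)=\sum_v\nu(v)f(v)$, where
$$f(v)=(1-1/p)\,d_T(v,s_1)+(1/p)\,d_T(v,s_2).$$
Define $c_0=2(1-\theta)+\theta(2+4/p)$.

**Proposition 3.** *If the formula is satisfiable, some spanning tree has cost $c_0$.*

**Proof.** Fix a satisfying assignment. Take the path from $s_1$ through $z$ and the false literal of each layer to $s_2$. It has length 4. Attach the true literals to $s_1$, and attach each clause to one of its true literals. Then $f(z)=2$, and $f=2+4/p$ at every clause. □

**Proposition 4.** *For a no-instance, every spanning tree has cost at least $c_0+\theta/30$.*

**Proof.** Both $d_T(z,s_1)$ and $d_T(z,s_2)$ are integers of value at least 2. If either exceeds 2, then $f(z)\ge2+1/p$. In that case
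$$c(T)\ge2(1-\theta)+\frac{1-\theta}{p}\ge2(1-\theta)+\frac{14}{3}\theta>c_0+\frac{\theta}{30},$$
since $2+4/p\le10/3$.

Otherwise, $T$ contains the edge $(s_1,z)$, and its path from $z$ to $s_2$ avoids $s_1$ and all clauses. The path $P$ from $s_1$ to $s_2$ therefore has length 4 and meets every layer. On $P$, the function $f$ equals $4/p$ at $s_1$, equals 2 at $z$, and equals $4-4/p$ elsewhere.

Consider the first vertex of $P$ on the tree path from a clause. According as it is $s_1$, $z$, or another vertex, the value of $f$ at the clause is at least $2+4/p$, $5$, or $5-4/p$. The first of these is the smallest.

Set $u_i$ false if the vertex $u_i$ lies on $P$, and true otherwise. Every false literal then lies on $P$. At least $h/10$ clauses are unsatisfied, and all their neighbours lie on $P$. At each of them,
$$f=5-4/p\ge(2+4/p)+1/3.$$
Hence $c(T)\ge c_0+\theta/30$. □

**Theorem 4.** *For each fixed $p\ge3$, it is NP-hard to approximate the $p$-MRCT problem within $1+1/(400p)$, even with unit edge lengths. The same holds for 2-MRCT($p-1$).*

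**Proof.** We have $c_0=2+4/(5p^2)<2.1$, and Propositions 3 and 4 give an additive gap of $1/(150p)$. Apply Lemma 1 with $K=5ph$ and $\epsilon=1/(1500p)$. The remaining ratio exceeds $1+1/(400p)$.

For the second statement, use a single source leaf of weight $p-1$ at $s_1$ in place of the $p-1$ source leaves. The estimates in Lemma 1 are unchanged. □

The case $p=1$ is solved by a shortest path tree, and $p=2$ has a PTAS [9]. Theorem 4 thus completes the classification for fixed $p$.

### 3.5. Requirement patterns

**Definition 4.** Let $\Lambda$ be a fixed symmetric nonnegative rational matrix. In the problem OCT($\Lambda$), each vertex $v$ is given with a type $\tau(v)$, and $\lambda(u,v)=\Lambda_{\tau(u),\tau(v)}$.

For example, the SROCT problem with weights in $\{0,1\}$ has the matrix with rows $(2,1)$ and $(1,0)$.

**Theorem 5.** *If $\Lambda$ has rank at most one, OCT($\Lambda$) has a PTAS on general graphs. Otherwise it has none, unless P = NP.*

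**Proof.** A matrix of rank at most one gives product requirements up to scaling, so Fact A applies.

Suppose that the rank is larger. If $\Lambda_{ij}^2=\Lambda_{ii}\Lambda_{jj}$ held for all $i,j$, nonnegativity would force rank at most one. We may therefore assume that $\Lambda_{12}^2\ne\Lambda_{11}\Lambda_{22}$. Only types 1 and 2 will be used.

Choose positive rationals $A_1,A_2$ such that the two numbers
$$g_i=\Lambda_{i1}A_1-\Lambda_{i2}A_2\qquad(i=1,2)$$
are nonzero and have opposite signs. If $\Lambda_{12}=0$, any choice works. Otherwise, take $A_1/A_2$ strictly between $\Lambda_{22}/\Lambda_{12}$ and $\Lambda_{12}/\Lambda_{11}$, where the latter may be infinite. Let $g=\min_i|g_i|$, let $L$ be the largest entry of $\Lambda$, and put $\theta=g/(16L)$.

Use the graph of Section 3.3. Place *heavy* mass $A_i$ of type $i$ at $s_i$. Spread *light* mass $\theta$ of the type with $g_i>0$ evenly over the first vertices of the leaf pairs. Spread light mass $\theta$ of the other type evenly over their second vertices. We count costs over unordered pairs.

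Consider a unit of light mass of type $i$ in a non-special copy. Its cost to the heavy masses is $\Lambda_{i1}A_1+3\Lambda_{i2}A_2$ if it is red, and $3\Lambda_{i1}A_1+\Lambda_{i2}A_2$ if it is blue. The difference is $2g_i$. Thus first vertices prefer red, second vertices prefer blue, and the other colour costs at least $2g$ more. The preferred cost is at most $\Gamma=3L(A_1+A_2)$.

Let $c_1$ be the cost between the heavy masses, plus the preferred costs of all the light mass. This constant depends only on $\Lambda$ and our choice of $A_1,A_2$. All tree distances are at most 4, so the traffic within the light mass costs at most $8L\theta^2=\theta g/2$.

For a yes-instance, the tree of Proposition 1 costs at most $c_1+\theta g/2$. For a no-instance, (∗) shows that every tree costs at least
$$c_1+2\theta g(1-\zeta-1/N)-2\theta\Gamma/N.$$
Here the last term discards the cost of the special copy. For large constants $k$ and $N$, this is at least $c_1+\theta g$.

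Finally, multiply all masses by an integer $R$ that clears their denominators. Represent them by leaves of the appropriate types, attached by edges of length zero. Give the $n$ original vertices type 1. After division by $R^2$, these vertices add $O(n^2/R)$ to the cost of any tree. A polynomially large $R$ therefore preserves a constant gap. □

## 4. Approximating the source–destination problem

The algorithm compares two kinds of trees. The first kind solves product-requirement problems for mixtures of $\mu$ and $\nu$. The second kind consists of shortest path trees computed after a few paths, called the *highway*, have been shortened.

**Algorithm A**
**Input:** A graph $G$, probability vectors $\mu,\nu$, and an integer $q\ge4$.
**Output:** A spanning tree of $G$.

1. Put $\delta=1/q$, and fix a shortest path between each pair of vertices.
2. Apply Fact A with accuracy $\delta^2$ to $(\mu+\nu)/2$, to $(1-\delta)\mu+\delta\nu$, and to $\delta\mu+(1-\delta)\nu$. Call the resulting trees $T_0,T_1,T_2$.
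3. For each vertex $o$ and each list of at most $q$ vertex pairs, including the empty list:
   - let $F$ be the union of the edge sets of their fixed shortest paths;
   - compute a shortest path tree rooted at $o$, using length $w_e/3$ on $F$ and $w_e$ elsewhere.
4. Output the cheapest tree found, measured with the original lengths.

Let $c_A$ be the cost of the output. For the analysis, fix any spanning tree $Y$ of $\bar G$. Root it at a centroid $o$ of $\mu+\nu$, so that $0\le\sigma_e\le m_e\le1$ on every edge. From now on, $a_e,b_e,m_e,\sigma_e,\ell_e$ refer to $Y$.

### 4.1. Trees from product requirements

The next lemma is a form of the metric closure reduction of [11,14]. We include a short proof because we need to allow several tree vertices at the same vertex of $G$.

**Lemma 6.** *Let $X$ be a tree with edge lengths. Let $\phi:V(X)\to V$ be a map such that each edge $(x,y)$ has length at least $d_G(\phi(x),\phi(y))$. If $\pi$ is the image under $\phi$ of a probability vector $\tilde\pi$, then $W(\pi)\le Q_X(\tilde\pi)$.*

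**Proof.** Root $X$ at a centroid $r$ of $\tilde\pi$. The mass $t_f$ below each edge $f$ is then at most $1/2$. Choose a shortest path $R_f$ in $G$ between the images of the ends of $f$. For $e\in E$, let $k_e$ be the largest $t_f$ with $e\in R_f$, or zero if there is none.

Let $T$ be a shortest path tree rooted at $\phi(r)$ for the nonnegative lengths $w_e(1-2k_e)$. Write $t'_e$ for its $\pi$-masses. Since $t(1-t)\le(1-2k)t+k^2$,
$$Q_T(\pi)\le\sum_{e\in T}w_e(1-2k_e)t'_e+\sum_{e\in E}w_ek_e^2.$$
The first sum is the average modified distance to the root. Bounding this distance by the routes inherited from $X$ gives
$$Q_T(\pi)\le\sum_{e\in E}w_e\Big[(1-2k_e)\sum_{f:\,e\in R_f}t_f+k_e^2\Big].$$
In the bracket, combine $k_e^2$ with one term having $t_f=k_e$; together they give $t_f(1-t_f)$. Every other term is at most $t_f(1-t_f)$, because $k_e\ge t_f$. Hence
$$Q_T(\pi)\le\sum_fw(R_f)\,t_f(1-t_f)\le Q_X(\tilde\pi).\qquad□$$

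Put $D=\sum_{e\in Y}w_e\sigma_e$.

**Lemma 7.** *We have $c(T_1)\le(1+2\delta)(2W(\mu)+D)$ and $c(T_2)\le(1+2\delta)(2W(\nu)+D)$.*

**Proof.** Send the net flow $a_e-b_e$ upward across each edge of $Y$, and decompose this flow into paths. This gives a coupling $\gamma$ of $\mu$ and $\nu$ with
$$\sum_{u,v}\gamma(u,v)d_G(u,v)\le D.$$

Take a tree attaining $W(\mu)$. For each pair $(u,v)$, attach to $u$ a new leaf by an edge of length $d_G(u,v)$, and map this leaf to $v$. Move mass $\delta\gamma(u,v)$ from $u$ to the leaf. The old edges keep their masses, and the new edges add at most $\delta D$ to $Q$. By Lemma 6,
$$W((1-\delta)\mu+\delta\nu)\le W(\mu)+\delta D.$$

By (2) and the choice of $T_1$,
$$(1-\delta)^2W(\mu)+\delta(1-\delta)c(T_1)\le(1+\delta^2)(W(\mu)+\delta D).$$
Therefore
$$c(T_1)\le\frac{2W(\mu)+(1+\delta^2)D}{1-\delta}\le(1+2\delta)(2W(\mu)+D),$$
where we used $\delta\le1/3$. The bound for $T_2$ is symmetric. □

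The next lemma rests on a trade-off. If $T_0$ is expensive, then $W(\mu)+W(\nu)$ is small, and so $T_1$ or $T_2$ is cheap.

**Lemma 8.** $\displaystyle c_A\le(1+3\delta)\sum_{e\in Y}w_e\,\frac{m_e(2-m_e)+\sigma_e}{2}.$

**Proof.** Let $\pi=(\mu+\nu)/2$. By (2) and Lemma 6,
$$c(T_0)+W(\mu)+W(\nu)\le4Q_{T_0}(\pi)\le4(1+\delta^2)Q_Y(\pi)=(1+\delta^2)\sum_{e\in Y}w_em_e(2-m_e).$$
By Lemma 7,
$$c_A\le\tfrac12c(T_0)+\tfrac14c(T_1)+\tfrac14c(T_2)\le\tfrac12(1+2\delta)\big(c(T_0)+W(\mu)+W(\nu)+D\big).$$
Combine the two bounds, using $(1+2\delta)(1+\delta^2)\le1+3\delta$. □

### 4.2. Shortest path trees with a highway

Compared with (1), Lemma 8 loses a factor close to $3/2$ on edges that carry a small mass of only one kind. The second family of trees loses nothing on such edges.

**Definition 5.** An edge of $Y$ is *heavy* if $m_e>3/4$, and *light* otherwise. Let $\mathcal H$ and $\mathcal L$ be the sets of heavy and light edges. Define
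$$U_e=\begin{cases}m_e,&e\in\mathcal L,\\[2pt] \max\{3/4,\ (2+m_e+\sigma_e)/4\},&e\in\mathcal H.\end{cases}$$

**Lemma 9.** $\displaystyle c_A\le\sum_{e\in Y}w_eU_e+2\delta\,w(\mathcal H).$

**Proof.** The root has at most two heavy child edges, and any other vertex has at most one. Thus $\mathcal H$ consists of at most two paths starting at $o$, along which $m_e$ is nonincreasing. Cut them into *segments* on each of which $m_e$ varies by at most $\delta$. At most $2\lceil q/4\rceil\le q$ segments are needed.

Let segment $j$ run downward from $x_j$ to $y_j$ and have length $L_j$. Let $P_j$ be the fixed shortest path between its ends, and let $F=\bigcup_jE(P_j)$. Then $w(F)\le w(\mathcal H)$. Step 3 considers this highway with root $o$. Write $d_F$ for the modified distance and $T'$ for the resulting tree. We prove three estimates.

*Distances to the root.* Route each vertex to $o$ along $Y$, using $P_j$ whenever the route traverses all of segment $j$. Of the mass crossing a heavy edge, all but at most $\delta$ traverses its whole segment. Hence
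$$S:=\sum_v(\mu(v)+\nu(v))\,d_F(o,v)\le\sum_{\mathcal L}w_em_e+\sum_{\mathcal H}w_e\Big(\frac{m_e}3+\delta\Big).\tag{3}$$

*Distances to a highway vertex.* If $z=o$ or $z$ lies on some $P_j$, then
$$M_\nu(z)\le\sum_{\mathcal L}w_eb_e+\sum_{\mathcal H}w_e\big(\max\{b_e,1-b_e\}+2\delta\big).\tag{4}$$
This is immediate for $z=o$. For $z$ on $P_j$, choose $t\in[0,1]$ with $d_G(z,x_j)\le tL_j$ and $d_G(z,y_j)\le(1-t)L_j$. Reach $y_j$ and its descendants through $y_j$, and all other vertices through $x_j$, continuing along $Y$ in both cases.

An edge $e$ outside segment $j$ is used by mass $b_e$, unless it lies between $o$ and $x_j$. In that case it is heavy and is used by mass $1-b_e$.

Let $b$ be the $\nu$-mass below the last edge of segment $j$. The initial parts of the routes cost at most $L_j((1-t)b+t(1-b))\le L_j\max\{b,1-b\}$. The edges of the segment itself are used by mass at most $\delta$. Since $|b-b_e|\le\delta$ throughout the segment, (4) follows. The same estimate holds for $\mu$, with $a_e$ in place of $b_e$.

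*The tree $T'$.* Root $T'$ at $o$, and let $a'_e,b'_e$ be its masses. The edges with $a'_e>1/2$ form a path from $o$. Let $z_\mu$ be the lower end of the last edge of $F$ on this path, or $o$ if there is none. Measuring distances to $z_\mu$ in $T'$ gives
$$M_\mu(z_\mu)\le\sum_{e\in T'\setminus F}w_ea'_e+\sum_{e\in T'\cap F}w_e\min\{a'_e,1-a'_e\}.$$
Define $z_\nu$ in the same way from $b'$.

For all $a,b\in[0,1]$,
$$a+b-2ab+\tfrac12\min\{a,1-a\}+\tfrac12\min\{b,1-b\}\le\tfrac12(1+a+b).$$
To see this, put $\hat a=\min\{a,\frac12\}$ and $\hat b=\min\{b,\frac12\}$. The inequality is equivalent to $\hat a+\hat b-2ab\le\frac12$. This follows from $ab\ge\hat a\hat b$ and $(1-2\hat a)(1-2\hat b)\ge0$.

Apply this inequality on $T'\cap F$. On the other edges of $T'$, use $a+b-2ab\le a+b$. Since $S$ is the sum over $T'$ of $a'_e+b'_e$ times the modified length of $e$, we obtain
$$c(T')+\tfrac12M_\mu(z_\mu)+\tfrac12M_\nu(z_\nu)\le\tfrac32S+\tfrac12w(F).\tag{5}$$

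Step 3 also computes ordinary shortest path trees rooted at $z_\mu$ and $z_\nu$. Average their costs and $c(T')$ with weights $\frac14,\frac14,\frac12$. By (5),
$$c_A\le\tfrac34S+\tfrac14w(\mathcal H)+\tfrac14\big(M_\nu(z_\mu)+M_\mu(z_\nu)\big).$$
Now substitute (3) and (4). A light edge receives the coefficient $m_e$. Because $m_e\le1$,
$$\max\{a_e,1-a_e\}+\max\{b_e,1-b_e\}=\max\{2-m_e,\,1+\sigma_e\}.$$
A heavy edge therefore receives the coefficient
$$\tfrac14\big(1+m_e+\max\{2-m_e,1+\sigma_e\}\big)+\tfrac74\delta\le U_e+2\delta.\qquad□$$

### 4.3. The approximation ratio

**Lemma 10.** *For every edge of $Y$,*
$$12\cdot\frac{m_e(2-m_e)+\sigma_e}{2}+7U_e\le25\,\ell_e.$$

**Proof.** Drop the subscripts. By (1), we must show that
$$\Delta:=25\sigma^2-12\sigma+13m(2-m)-14U\ge0.$$
Note that $25\sigma^2-12\sigma\ge-36/25$. There are four cases.

- Suppose $m\le6/13$. Then $U=m$ and $\Delta=25\sigma^2-12\sigma+(12m-13m^2)$. The function $12t-13t^2$ increases on $[0,6/13]$, and $\sigma\le m$. Hence $\Delta\ge12\sigma^2$.
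- Suppose $6/13<m\le3/4$. Then $U=m$ and $12m-13m^2\ge27/16>36/25$.
- Suppose $m>3/4$ and $U=3/4$. Then $13m(2-m)-14U\ge27/16>36/25$.
- Suppose $m>3/4$ and $U=(2+m+\sigma)/4$. Then
$$\Delta=(25\sigma^2-15.5\sigma)+(22.5m-13m^2-7).$$
The first term is at least $-2.4025$. The second is concave in $m$, with values $2.5625$ at $m=3/4$ and $2.5$ at $m=1$. □

**Theorem 11.** *For each fixed $\epsilon>0$, a spanning tree of $G$ with cost at most*
$$(25/19+\epsilon)\,\mathrm{opt}(\bar G)\le(25/19+\epsilon)\,\mathrm{opt}(G)$$
*can be found in polynomial time. In particular, the SROCT problem has a polynomial time 1.32-approximation on general graphs.*

**Proof.** Let $Y$ be optimal in $\bar G$. Every spanning tree of $G$ is also a spanning tree of $\bar G$, with no larger lengths, so $c(Y)\le\mathrm{opt}(G)$.

By (1), heavy edges have $\ell_e\ge15/32$. Thus $w(\mathcal H)\le\frac{32}{15}c(Y)$. Average Lemmas 8 and 9 with weights $12/19$ and $7/19$, and apply Lemma 10:
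$$c_A\le(1+3\delta)\,\tfrac{25}{19}\,c(Y)+\tfrac{14}{19}\,\delta\,w(\mathcal H)\le\big(\tfrac{25}{19}+6\delta\big)c(Y).$$
Choose $q\ge\max\{4,6/\epsilon\}$. The algorithm makes three calls to the scheme of Fact A and computes $O(n^{2q+1})$ shortest path trees. □

The analysis also bounds the loss in passing from the metric closure back to the graph.

**Corollary 12.** *Over all source–destination instances with $\mathrm{opt}(\bar G)>0$, the supremum of $\mathrm{opt}(G)/\mathrm{opt}(\bar G)$ lies between $8/7$ and $25/19$.*

**Proof.** For the upper bound, let $\epsilon$ tend to zero in Theorem 11. For the lower bound, take the graph of Section 3.3 for a no-instance. In $\bar G$, keep the edge $(s_1,s_2)$, attach the second vertex of every leaf pair to $s_2$, and attach all other vertices to $s_1$. This tree costs $7/4$. Proposition 2 gives $\mathrm{opt}(G)\ge2-\zeta-1/N$. □

## 5. Concluding remarks

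The exact approximation threshold of the SROCT problem on general graphs remains open. Assuming P $\ne$ NP, it lies between $8/7$ and $25/19$, and we do not claim that either endpoint is tight. Both bounds also hold for the metric closure ratio of Corollary 12, so it is natural to ask whether the threshold equals that ratio.

For fixed $p\ge3$, our lower bound is only $1+\Omega(1/p)$, and better algorithms may exist for few sources. The running time of Algorithm A is a polynomial of high degree. A practical algorithm with ratio below 2 would also be of interest.
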